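# A Superiorized Conjugate Gradient Method with Optimal Iteration Count for Ill-Posed Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Superiorization interlaces an iterative algorithm with perturbations aimed at a secondary criterion, such as total variation. Zibetti, Lin and Herman applied it to the conjugate gradient (CG) method. They proved that, for a matrix and summable perturbations, their algorithm S-CG meets any tolerance above the least squares minimum in finitely many steps. Here that theorem is made quantitative and carried over to ill-posed problems. A variant, S-CG-U, is proposed that is also CG when unperturbed and needs no extra applications of the system operator. It terminates for every bounded operator between Hilbert spaces. Once the perturbations are below an explicit threshold, its iteration count has the optimal order of unperturbed CG, both in a bound free of the condition number $\kappa$ and in a bound proportional to $\sqrt\kappa$. For S-CG itself we prove an error bound, valid for arbitrary perturbations, whose linear rate is best possible. We also show that the termination theorem for S-CG holds if and only if the operator has closed range, and that four perturbations can raise its iteration count from two to order $\kappa$.

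## 1. Introduction

A linear image reconstruction problem is commonly put in least squares (LS) form: **find** an $x$ that makes

$$f(x)=\tfrac12\|y-Ax\|^2 \tag{1}$$

small, where $y$ is the measured data, $x$ is the image and $A$ models the scanner. We allow $A$ to be any nonzero bounded linear operator between real Hilbert spaces, with adjoint $A^T$. This covers the Radon transform on a bounded domain as well as its discretizations. We write $c=\|A\|$ and $\varepsilon_0=\inf f$, and we seek an $x$ with $f(x)\le\varepsilon$, for a given $\varepsilon>\varepsilon_0$.

Let $\sigma$ be the infimum of $\|Ax\|$ over unit vectors orthogonal to $\ker A$. The range of $A$ is closed exactly when $\sigma>0$. In that case $f$ has a minimizer $x_{LS}$, and we put $\kappa=c^2/\sigma^2$. Otherwise the problem is ill-posed.

The conjugate gradient (CG) method [1] reduces $f$ quickly, but it uses no prior knowledge of the image. Superiorization [2, 3] supplies such knowledge by replacing each iterate $x_k$ with

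$$x_{k+1/2}=\mathrm{perturbed}(x_k)=x_k+u_k,\qquad \|u_k\|\le\gamma_k, \tag{2}$$

before the next step is taken. Typically $u_k$ is chosen to lower the total variation (TV), and the $\gamma_k$ decrease geometrically. In this paper $u_k$ may depend in any way on the history of the computation.

Zibetti, Lin and Herman [4] designed a superiorized CG method, S-CG. They proved that it terminates whenever $A$ is a matrix, $\varepsilon>\varepsilon_0$ and the perturbations are summable. Their theorem does not say whether the speed of CG survives the perturbations. It also does not reach ill-posed problems, because its proof needs a positive lower bound for $\|\nabla f\|$ on the set $\{f>\varepsilon\}$.

We show that S-CG can fail in both respects, and we give a superiorized CG method that succeeds in both. Section 2 recalls S-CG and related work, and Section 3 specifies the new method. The theorems are stated in Section 4 and discussed in Section 5. The proofs are in the appendices.

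## 2. Review of Methods

Algorithm 1 has the same iterates and output as Algorithms 7 and 8 of [4]. Here $\nabla f(x)=A^T(Ax-y)$, and a quotient with zero denominator is read as $0$. For this algorithm $u_0=0$.

**Algorithm 1.** S-CG$(A,y,x_0,\varepsilon,x)$

1. **set** $k=0$, $p_{-1}=0$, $x_{1/2}=x_0$
2. **while** $f(x_{k+1/2})>\varepsilon$
3. &emsp;**set** $g=\nabla f(x_{k+1/2})$ and $\beta=\langle Ag,Ap_{k-1}\rangle/\|Ap_{k-1}\|^2$
4. &emsp;**set** $p_k=-g+\beta p_{k-1}$ and $\alpha=-\langle g,p_k\rangle/\|Ap_k\|^2$
5. &emsp;**set** $x_{k+1}=x_{k+1/2}+\alpha p_k$
6. &emsp;**set** $k=k+1$, then $x_{k+1/2}=\mathrm{perturbed}(x_k)$
7. **set** $x=x_{k+1/2}$

Helou, Herman, Lin and Zibetti [5] transferred the termination theorem to preconditioned CG by a change of variables. Censor, Petra and Schnörr [6] used it in comparing superiorization with accelerated optimization. Both works are finite-dimensional. Reem and De Pierro [7] studied the resilience of FISTA-type methods, which do not reduce to CG.

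A perturbation destroys the global conjugacy of the search directions. Crowder and Wolfe [8] and Powell [9] showed that CG with a wrong first direction generally converges only linearly. Two-step bounds that use only local orthogonality were developed by Golub and Ye [10] and, for eigenvalue problems, by Ovtchinnikov [11] and Shen and Liang [12]. The factor $r$ in Theorem 2 is familiar from such bounds. Our contribution in that theorem concerns arbitrary displacements of the iterates.

## 3. Superiorizing the Conjugate Gradient Method without Loss of Speed

### 3.1. The Algorithm S-CG-U

S-CG remembers only the line spanned by its last direction, and it may travel arbitrarily far along the next one. Algorithm 2 (the U stands for "uniformly resilient") remembers a vector $m_k$ whose length also matters. The segment from $x_k$ to $x_k+m_k$ is known to be safe, and a perturbation translates the whole segment. The next iterate minimizes $f$ over a parallelogram built on it.

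**Algorithm 2.** S-CG-U$(A,y,x_0,\varepsilon,x)$

1. **set** $k=0$, $m_0=0$
2. **while** $f(x_k)>\varepsilon$
3. &emsp;**set** $x_{k+1/2}=\mathrm{perturbed}(x_k)$
4. &emsp;**set** $t$ to a minimizer of $f(x_{k+1/2}+tm_k)$ over $[0,1]$
5. &emsp;**set** $z_k=x_{k+1/2}+tm_k$ and $n_k=(1-t)m_k$
6. &emsp;**if** $f(z_k)\le\varepsilon$ **then set** $x=z_k$ and **stop**
7. &emsp;**set** $g_k=\nabla f(z_k)$, $F_k=2(f(z_k)-\varepsilon)$, $\tau_k=F_k/\|g_k\|^2$
8. &emsp;**if** $k+1\in\{1,2,4,8,\dots\}$ or $F_k\le\Phi/2$ **then set** $\Phi=F_k$, $\bar n=n_k$
9. &emsp;**if** $\langle g_k,\bar n\rangle>F_k/12$ **then set** $n_k=0$, $\bar n=0$
10. &emsp;**set** $(a,b)$ to a minimizer of $f(z_k+an_k-bg_k)$ over $[0,1]\times[0,\tau_k]$
11. &emsp;**set** $x_{k+1}=z_k+an_k-bg_k$ and $m_{k+1}=(1-a)n_k-(\tau_k-b)g_k$
12. &emsp;**set** $k=k+1$
13. **set** $x=x_k$

The inputs are those of S-CG; none of $c$, $\sigma$, $\varepsilon_0$ is needed. An iteration applies $A$ to $x_{k+1/2}$ and to $g_k$, and applies $A^T$ once. The other images under $A$ follow by linearity. Steps 4 and 10 are quadratic problems in one and two scalar variables. Steps 8 and 9 store a reference vector and restart the method if orthogonality to it is lost.

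### 3.2. Origin of the Ingredients

A line search towards an auxiliary point is used in the accelerated methods of Bubeck, Lee and Singh [13] and Nesterov, Gasnikov, Guminov and Dvurechensky [14]. Karimi and Vavasis [15] identified such a point inside CG. The length $\tau_k$ is twice Polyak's step for the level $\varepsilon$; Goujaud, Taylor and Dieuleveut [16] related doubled Polyak steps to CG-like methods. Monitoring CG over dyadic blocks, with a test that exact CG always passes, is an idea of Karimi and Vavasis [17], who build on a halving argument of Nemirovsky and Yudin. We combine these ideas so that they tolerate the perturbations (2).

## 4. Theoretical Results

In the following statements $C$ denotes an absolute constant and $K$ a nonnegative integer.

**Theorem 1.** *For every $A$, $y$, $x_0$ and $\varepsilon>\varepsilon_0$, S-CG-U has the following properties.*

*(a) Without perturbations it stops at the same iteration as CG, and its iterates, except possibly the last, are those of CG.*

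*(b) If $\sum\gamma_k<\infty$, it terminates. More precisely, take any $x^\dagger$ with $f(x^\dagger)<\varepsilon$, put $R=\|x_0-x^\dagger\|+\sum\gamma_k$, and let $K$ satisfy $4c^2R\gamma_k\le\varepsilon-f(x^\dagger)$ for all $k\ge K$. Then all iterates and the output lie within distance $R$ of $x^\dagger$, and the number of iterations is at most*

$$1+4K+C\,\frac{cR}{\sqrt{\varepsilon-f(x^\dagger)}}. \tag{3}$$

*(c) Suppose that $A$ has closed range and that $4c^2\gamma_k\le\sigma\sqrt{2(\varepsilon-\varepsilon_0)}$ for all $k\ge K$; the $\gamma_k$ need not tend to zero. If the algorithm reaches $x_K$ and $f(x_K)>\varepsilon$, then the total number of iterations is at most*

$$1+4K+C\sqrt\kappa\left(1+\log\frac{f(x_K)-\varepsilon_0}{\varepsilon-\varepsilon_0}\right). \tag{4}$$

For geometric $\gamma_k$, the index $K$ is only logarithmic in the reciprocal of the threshold. The last terms of (3) and (4) have the orders of the classical bounds for unperturbed CG. In high dimension these orders are optimal among methods that access $A$ through products with vectors [18].

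Part (b) does not require an LS solution to exist. If $\varepsilon$ exceeds half the squared norm of the noise, then $x^\dagger$ may be the true image.

The next theorem describes S-CG itself. For closed range put

$$\rho=\frac{\kappa-1}{\kappa+1},\qquad r=\frac{\rho}{\sqrt{2-\rho^2}}=\frac{\kappa-1}{\sqrt{\kappa^2+6\kappa+1}},\qquad e_k=\sqrt{2(f(x_{k+1/2})-\varepsilon_0)}.$$

**Theorem 2.** *(a) If $A$ has closed range, then for arbitrary perturbations S-CG satisfies (with $0^0=1$)*

$$e_k\le\sqrt2\,r^ke_0+4\sum_{j=1}^k r^{\max\{k-j-2,\,0\}}\|Au_j\|. \tag{5}$$

*It terminates whenever $7\kappa\limsup\|Au_k\|<\sqrt{2(\varepsilon-\varepsilon_0)}$. If the perturbations are summable and the stopping test is removed, its iterates converge in norm to an LS solution.*

*(b) Suppose that the range of $A$ is not closed. Let $\varepsilon>0$, and let $(\gamma_k)$ be any positive sequence. There exist $y$ in the range of $A$ (so that $\varepsilon_0=0$) and perturbations satisfying (2) for which S-CG, started at $0$, never terminates and $\|x_k\|\to\infty$.*

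Thus the termination theorem of [4] is true for an operator if and only if its range is closed. The obstruction is already visible for small matrices.

**Theorem 3.** *For every $\kappa\ge2$ there is a $6\times6$ matrix $A$ with $c=1$ and $\sigma^2=1/\kappa$, together with vectors $x_0,u_1,\dots,u_4$ of norm at most $C$, having the following property for $y=0$. Unperturbed CG reaches the solution in two steps, whereas S-CG with these four perturbations and no others satisfies $e_k\ge r^k$ for all $k$.*

So $r$ cannot be lowered in (5) for any $\kappa\ge2$. Since $\log r^{-2}\le 8\kappa/(\kappa-1)^2\le32/\kappa$, S-CG needs at least $(\kappa/32)\log(1/(2\varepsilon))$ iterations in this example. By (3), S-CG-U needs $O(1+\varepsilon^{-1/2})$ iterations under the same perturbations, uniformly in $\kappa$.

## 5. Discussion and Conclusions

CG can be superiorized so that it keeps its worst-case speed and remains stable on ill-posed problems. This needs a change in the step: S-CG is resilient only for closed range, and even then its worst-case count is proportional to $\kappa$ rather than $\sqrt\kappa$. In both algorithms $x_{k+1}-x_{k+1/2}$ lies in the range of $A^T$, so the part of each perturbation that is invisible to the scanner is retained in full.

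All results assume exact arithmetic, and no numerical experiments are reported. Like the theorem of [4], they concern the primary criterion and do not guarantee a lower TV. The perturbations in Theorems 2(b) and 3 are worst-case ones, and we do not claim that a TV-reduction procedure would generate them.

## Appendix A: Proof that S-CG-U (Algorithm 2) Terminates

Here $n_k$ and $\bar n$ denote the values after Step 9, and $\varphi_k=2(f(x_k)-\varepsilon)$. In Step 7 we have $f(z_k)>\varepsilon_0$, so $g_k\ne0$. Call iteration $k$ *nonfinal* if it reaches Step 11 and $\varphi_{k+1}>0$.

Define the affine function

$$Z_k(v)=2\langle g_k,z_k-v\rangle-F_k=\|A(z_k-v)\|^2+2(\varepsilon-f(v)). \tag{6}$$

The second form comes from expanding $f$ about $z_k$. Since $\tau_k\|g_k\|^2=F_k$, all vectors $w,v$ satisfy

$$\|w-\tau_kg_k-v\|^2=\|w-v\|^2-\tau_k\big(Z_k(v)+2\langle g_k,w-z_k\rangle\big). \tag{7}$$

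Step 11 gives

$$x_{k+1}+m_{k+1}=z_k+n_k-\tau_kg_k. \tag{8}$$

**Proposition 4.** *If iteration $k$ reaches Step 7, then $\langle g_k,n_k\rangle\ge0$ and $F_k\le\varphi_k+2\langle g_k,u_k\rangle$. If it is nonfinal, then $0<\varphi_{k+1}\le F_k-\|g_k\|^2/c^2$.*

*Proof.* Optimality in Step 4 gives $(1-t)\langle g_k,m_k\rangle\ge0\ge t\langle g_k,m_k\rangle$. The first inequality proves the first claim, whether or not Step 9 resets $n_k$. The second, with convexity, gives

$$f(z_k)-f(x_k)\le\langle g_k,u_k+tm_k\rangle\le\langle g_k,u_k\rangle.$$

In Step 10 the choice $a=0$, $b=\min\{\tau_k,c^{-2}\}$ is allowed, so

$$\varphi_{k+1}\le F_k-2b\|g_k\|^2+b^2c^2\|g_k\|^2\le F_k-b\|g_k\|^2.$$

The right side vanishes if $b=\tau_k$. Hence $b=c^{-2}$ in a nonfinal iteration. ∎

**Proposition 5.** *Let $f(x^\dagger)\le\varepsilon$, and let $B_k$ be the closed ball about $x^\dagger$ of radius $\|x_0-x^\dagger\|+\sum_{j<k}\gamma_j$. Then $x_k,\,x_k+m_k\in B_k$ and $x_{k+1/2},\,z_k\in B_{k+1}$, whenever these points are defined.*

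*Proof.* The first claim holds for $k=0$. If it holds for $k$, the segment from $x_{k+1/2}$ to $x_{k+1/2}+m_k$ lies in $B_{k+1}$. This segment contains $z_k$ and $z_k+n_k$.

Apply (7) with $v=x^\dagger$ and with $w$ equal to each of these two points. As $Z_k(x^\dagger)\ge0$ and $\langle g_k,n_k\rangle\ge0$, both $z_k-\tau_kg_k$ and $z_k+n_k-\tau_kg_k$ lie in $B_{k+1}$. So the whole parallelogram of Step 10 does. It contains $x_{k+1}$ and, by (8), $x_{k+1}+m_{k+1}$. ∎

Call an iteration *regular* if it is nonfinal and $4c^2\|u_k\|\le\|g_k\|$. Proposition 4 then gives $F_k\le\varphi_k+\|g_k\|^2/(2c^2)$, and therefore

$$\|g_k\|^2\le c^2F_k,\qquad F_k\le2\varphi_k,\qquad \varphi_{k+1}\le\varphi_k-\frac{\|g_k\|^2}{2c^2}. \tag{9}$$

A *stage* starts at an iteration in which the condition of Step 8 holds, and ends just before the next such iteration. The value $\Phi$ is constant during a stage. The stage is *regular* if all its iterations are.

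If a regular stage starts at $i$, then $\varphi_{i+1}\le\Phi-\|g_i\|^2/c^2$. Combining this with (9) and Step 8, we find that throughout the stage

$$\Phi/2<F_k\le2\Phi,\qquad \sum_k\|g_k\|^2\le2c^2\Phi. \tag{10}$$

Call $v$ a *target* of the stage if $Z_k(v)\ge F_k/3$ for all its iterations $k$.

**Proposition 6.** *Let $i$ belong to a regular stage, and let $\Delta^2=2(\varepsilon-f(x^\dagger))>0$.*

*(i) If $\Phi\le\Delta^2/3$, there is a target within distance $3\Phi\|z_i-x^\dagger\|/\Delta^2$ of $z_i$.*

*(ii) If all $z_k$ of the stage lie within distance $R$ of $x^\dagger$, there is a target within distance $4R/3$ of $z_i$.*

*(iii) Every LS solution is a target.*

*Proof.* (i) Let $s=3\Phi/\Delta^2\le1$ and $v=z_i+s(x^\dagger-z_i)$. By convexity and (10),

$$2(f(v)-\varepsilon)\le(1-s)F_i-s\Delta^2\le-\Phi.$$

Hence $Z_k(v)\ge\Phi\ge F_k/2$ by (6).

(ii) Let $\hat x$ minimize $f$ on the closed ball of radius $R$ about $x^\dagger$; it exists by weak compactness. The ball contains $2x^\dagger-z_k$, so

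$$f(\hat x)\le f(2x^\dagger-z_k)=2f(x^\dagger)-f(z_k)+\|A(z_k-x^\dagger)\|^2.$$

By (6),

$$Z_k(\hat x)\ge F_k+2\Delta^2-2\|A(z_k-x^\dagger)\|^2,\qquad Z_k(x^\dagger)=\|A(z_k-x^\dagger)\|^2+\Delta^2.$$

Since $Z_k$ is affine, $v=(2x^\dagger+\hat x)/3$ is a target. It lies within $R/3$ of $x^\dagger$.

(iii) We have $\|A(z_k-x_{LS})\|^2=2(f(z_k)-\varepsilon_0)\ge F_k$, and (6) applies. ∎

**Lemma 7.** *Suppose that every $z_i$ of a regular stage is within distance $D$ of some target. Then the stage has at most $54X$ iterations, where $X=cD/\sqrt\Phi$.*

*Proof.* The condition of Step 9 holds at most once in a stage, because afterwards $\bar n=0$. Cut the stage just before that iteration, if there is one. This gives at most two nonempty runs. In a run that starts at $i$, we have $\bar n=n_i$ and $\langle g_k,\bar n\rangle\le F_k/12$ throughout, and no reset occurs after iteration $i$.

Consider a run of $N$ iterations, and a target $v$ with $\|z_i-v\|\le D$. Put $w_k=z_k+n_k-\bar n$. Then $w_i=z_i$ and, by (8) and Step 5, $w_{k+1}=w_k-\tau_kg_k+u_{k+1}$ within the run. Also $2\langle g_k,w_k-z_k\rangle\ge-F_k/6$. So (7) gives

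$$\|w_k-\tau_kg_k-v\|^2\le\|w_k-v\|^2-\tau_kF_k/6.$$

By induction on $k$,

$$\|w_k-\tau_kg_k-v\|^2+\frac16\sum_{j=i}^k\tau_jF_j\le\Big(D+\sum_{j=i+1}^k\|u_j\|\Big)^2. \tag{11}$$

The inductive step uses the fact that, for nonnegative numbers, $d^2+S\le E^2$ implies $(d+u)^2+S\le(E+u)^2$.

By (10), regularity and the Cauchy–Schwarz inequality, the sums over the run satisfy

$$\sum\tau_jF_j\ge\frac{\Phi^2}{4}\sum\|g_j\|^{-2}\ge\frac{N^2\Phi}{8c^2},\qquad \sum\|u_j\|\le\frac{\sum\|g_j\|}{4c^2}\le\frac{\sqrt{2N\Phi}}{4c}.$$

Since $\sqrt{48}<7$, (11) yields

$$N\le7X+\tfrac74\sqrt{2N}\le7X+\tfrac N2+\tfrac{49}{16},$$

that is, $N\le14X+49/8$. Finally, (6) and (9) give

$$\tfrac43F_i\le2\langle g_i,z_i-v\rangle\le2c\sqrt{F_i}\,D.$$

With $F_i>\Phi/2$ this shows $X\ge\sqrt2/3$. Hence $49/8\le13X$ and $N\le27X$. ∎

These results suffice for **Theorem 1**.

*Proof of (b).* Proposition 5 gives the distance bound. Put $\Delta^2=2(\varepsilon-f(x^\dagger))$. By convexity,

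$$R\|g_k\|\ge f(z_k)-f(x^\dagger)>\varepsilon-f(x^\dagger),$$

so every nonfinal iteration $k\ge K$ is regular.

Suppose that $2^j>K$ and that all iterations up to $2^{j+1}-2$ are nonfinal. The block $2^j-1\le k\le2^{j+1}-2$ is then a union of regular stages, and the value $\Phi$ at least halves from each of them to the next. By Proposition 6, Lemma 7 applies with

$$X=\frac{4cR}{3\sqrt\Phi}\quad\text{if }\Phi>\Delta^2/3,\qquad X=\frac{3cR\sqrt\Phi}{\Delta^2}\quad\text{if }\Phi\le\Delta^2/3.$$

Summing two geometric series gives

$$\sum X\le\frac{4/\sqrt3+\sqrt3}{1-2^{-1/2}}\,\frac{cR}{\Delta}\le\frac{14cR}{\Delta}.$$

The block has $2^j$ iterations, so $2^j\le M:=756cR/\Delta$.

Now take the least $j\ge0$ with $2^j>\max\{K,M\}$. The supposition fails for this $j$. So the algorithm stops within $2^{j+1}-1\le1+4\max\{K,M\}$ iterations, which proves (3). ∎

*Proof of (c).* Put $\Delta^2=2(\varepsilon-\varepsilon_0)$. We have $\|g_k\|\ge\sigma\|A(z_k-x_{LS})\|\ge\sigma\Delta$, so again every nonfinal iteration $k\ge K$ is regular.

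Consider a block as above. For $i$ in one of its stages, let $x^\dagger$ be the LS solution nearest to $z_i$. Then $\|z_i-x^\dagger\|\le\sqrt{2\Phi+\Delta^2}/\sigma$. By parts (iii) and (i) of Proposition 6, we may take

$$X=\sqrt{5\kappa}\quad\text{if }\Phi>\Delta^2/3,\qquad X=\sqrt{15\kappa\Phi}/\Delta\quad\text{if }\Phi\le\Delta^2/3.$$

Stages of the second kind contribute at most $8\sqrt\kappa$ to $\sum X$. By (9), every $\Phi$ in the block is at most $2\varphi_K\le4(f(x_K)-\varepsilon_0)$. Hence the number of stages of the first kind is at most

$$1+\log_2\frac{6(f(x_K)-\varepsilon_0)}{\varepsilon-\varepsilon_0}.$$

Lemma 7 bounds $2^j$ by a quantity $M$ of the order of the last term of (4), and we conclude as in (b). ∎

*Proof of (a).* We use these standard properties of CG [1]. Its directions are $p_0=-g_0$ and $p_k=-g_k+(\|g_k\|^2/\|g_{k-1}\|^2)p_{k-1}$, and $\langle g_k,p_j\rangle=0$ for $j<k$. Its next iterate $x_k+\alpha_kp_k$, with $\alpha_k=\|g_k\|^2/\|Ap_k\|^2$, is the unique minimizer of $f$ on $x_k+\mathrm{span}\{g_k,p_{k-1}\}$.

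Assume inductively that $x_k$ is the CG iterate, that $\varphi_k>0$, and that $m_k=\varphi_kp_{k-1}/\|g_{k-1}\|^2$ (or $m_0=0$). Then $z_k=x_k$ and $n_k=m_k$. Step 9 does nothing, because $\bar n$ is zero or a multiple of some $p_j$ with $j<k$. Moreover $n_k-\tau_kg_k=\tau_kp_k$, and

$$2(f(x_k+sp_k)-\varepsilon)=(\tau_k-2s+s^2/\alpha_k)\|g_k\|^2.$$

If $\alpha_k<\tau_k$, the CG iterate lies in the parallelogram, so it equals $x_{k+1}$. By (8), $m_{k+1}=(\tau_k-\alpha_k)p_k=\varphi_{k+1}p_k/\|g_k\|^2$, and the induction continues.

If $\alpha_k\ge\tau_k$, the displayed expression is nonpositive at $s=\alpha_k$ and at $s=\tau_k$. So both algorithms stop. ∎

## Appendix B: Proof of the Error Bound for S-CG (Algorithm 1)

The notation here is independent of Appendix A. Let $A$ have closed range. Put $w_k=A(x_{k+1/2}-x_{LS})$ and $\delta_k=\|Au_k\|$, so that $e_k=\|w_k\|$. Let $q_k=Ap_k/\|Ap_k\|$, with $q_k=0$ if $Ap_k=0$. Steps 3–6 give

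$$q_k\perp q_{k-1},\qquad AA^Tw_k\in\mathrm{span}\{q_k,q_{k-1}\},\qquad w_{k+1}=w_k-\langle w_k,q_k\rangle q_k+Au_{k+1}. \tag{12}$$

Let $a_k$ be the component of $w_k$ orthogonal to $q_k$ and $q_{k-1}$. On the range of $A$, the self-adjoint operator $B=I-2AA^T/(c^2+\sigma^2)$ has norm at most $\rho$.

**Proposition 8.** *For $k\ge0$,*

$$\langle a_k,Bw_k\rangle=\|a_k\|^2,\qquad \|a_k\|\le\rho e_k,\qquad \|w_{k+1}-a_k\|\le\delta_k+\delta_{k+1}.$$

*Proof.* By (12), $a_k\perp AA^Tw_k$. This gives the first claim, and the first implies the second. Also $w_k-Au_k\perp q_{k-1}$, so

$$w_{k+1}-a_k=\langle Au_k,q_{k-1}\rangle q_{k-1}+Au_{k+1}.\qquad∎$$

**Lemma 9.** *For $k\ge1$,*

$$e_{k+1}\le r^2e_{k-1}+2\delta_{k-1}+4\delta_k+\delta_{k+1}.$$

*Proof.* Write $a=a_k$, $b=a_{k-1}$, $w=w_{k-1}$ and $d=\delta_{k-1}+\delta_k$, so that $\|w_k-b\|\le d$. We claim that

$$(2-\rho^2)\|a\|\le\rho^2\|w\|+\rho^2\delta_k+2\rho d. \tag{13}$$

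This is clear if $\|a\|\le\rho d$. Otherwise $a$, $b$ and $w$ are nonzero, since $\|a\|\le\rho(\|b\|+d)$. Let $\hat a$ and $\hat w$ be the unit vectors along $a$ and $w$. By Proposition 8,

$$(\|a\|-\rho d)+\frac{\|b\|^2}{\|w\|}\le\langle\hat a+\hat w,Bb\rangle\le\rho\|b\|\,\|\hat a+\hat w\|.$$

Squaring, and using $(s+t)^2\ge4st$, we obtain

$$2(\|a\|-\rho d)\le\rho^2\big(\|w\|+\langle\hat a,w\rangle\big).$$

Since $a\perp q_{k-1}$, (12) gives $\langle\hat a,w\rangle=\langle\hat a,w_k-Au_k\rangle\le\|a\|+\delta_k$. This proves (13).

Hence $\|a\|\le r^2e_{k-1}+\delta_k+2d$. The lemma follows from $e_{k+1}\le\|a\|+\delta_k+\delta_{k+1}$. ∎

*Proof of* **Theorem 2(a)**. Proposition 8 gives $e_1\le\rho e_0+\delta_1$, and $\rho\le\sqrt2\,r$. Iterate Lemma 9. In the resulting bound for $e_k$, the coefficient of $\delta_j$ is at most $1$ if $j=k$, at most $4r^{2i}$ if $k-j=2i+1$, and at most $r^{2i}+2r^{2i-2}$ if $k-j=2i\ge2$. This proves (5).

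If the $\delta_k$ are bounded, then so are the $e_k$, by (5). Lemma 9 then gives

$$\limsup e_k\le\frac{7\limsup\delta_k}{1-r^2}\le7\kappa\limsup\delta_k,$$

which proves the termination claim.

For summable perturbations $e_k\to0$. So the component of $x_{k+1/2}-x_{LS}$ orthogonal to $\ker A$ tends to zero. All $p_k$ are orthogonal to $\ker A$, so the component of $x_{k+1/2}$ in $\ker A$ is that of $x_0+\sum_{j\le k}u_j$, which converges. Since $u_k\to0$, the $x_k$ have the same limit. ∎

## Appendix C: Proof that S-CG Can Be Slow or Fail to Terminate

In this appendix $y=0$ and $c=1$. We write $H=A^TA$, $(v,w)_A=\langle Av,Aw\rangle$ and $|v|=\|Av\|$. Both constructions use the fact that two nearly equal gradients cancel in Step 4 of Algorithm 1.

**Lemma 10.** *Suppose that $g=Hz\ne0$, $s=Hv\ne0$ and $(g,p_{k-1})_A=(g,s)_A=0$. Choose the perturbations so that $x_{k+1/2}=z$ and $x_{k+3/2}=z-\nu v$, with $\nu>0$. Then $p_{k+1}=\nu s$ and, as $\nu\to0$,*

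$$\|u_{k+1}\|\to\frac{\|g\|^3}{|g|^2},\qquad x_{k+2}\to z-\frac{(z,s)_A}{|s|^2}\,s.$$

*Proof.* In iteration $k$ we have $\beta=0$, so $p_k=-g$ and $x_{k+1}=z-(\|g\|^2/|g|^2)g$. This gives the first limit. In iteration $k+1$ the gradient is $g-\nu s$. Hence $\beta=-1$ and $p_{k+1}=\nu s$, and so $x_{k+2}=x_{k+3/2}-(x_{k+3/2},s)_A\,s/|s|^2$. ∎

*Proof of* **Theorem 2(b)**. Rescaling $A$ and $\varepsilon$ gives $c=1$. We may take $y=0$ and choose $x_0$ freely, because subtracting $x_0$ from all iterates gives a run that starts at $0$ with data $-Ax_0$. We rotate the residual slowly through an orthonormal sequence, a device known from products of projections [19].

*Spectral subspaces.* As the range is not closed, $0$ is an accumulation point of the spectrum of $H$. So there are disjoint compact intervals in $(0,1]$, tending to $0$, whose spectral subspaces are nonzero. These subspaces are orthogonal in both inner products, and $H$ maps each of them onto itself.

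Take $t_0,t_1,t_2$ with $|t_i|=1$ in three different ones. Let $\mu>0$ be a lower bound for their intervals. Then $\|t_i\|^2\le1/\mu$ and $\lambda_i:=(t_i,Ht_i)_A=\|Ht_i\|^2\ge\mu$. Let $\zeta_{-1}\ge\zeta_0\ge\cdots$ be a positive sequence tending to zero, to be specified in terms of $\mu$ and $(\gamma_k)$ alone.

*The path.* Let $b_1,b_2,\dots$, with $|b_j|=1$, lie in further distinct subspaces, which we select below. In the inner product $(\cdot,\cdot)_A$, rotate $b_j$ to $b_{j+1}$ in $2^j$ equal steps, for $j=1,2,\dots$. This gives unit vectors $d_0=b_1,d_1,\dots$ whose successive angles $\psi_n\le\pi/4$ are square summable. In particular $\prod\cos\psi_n>0$.

Put $\xi_n=\ell_nd_n$, where $\ell_{n+1}=\theta_n\ell_n\cos\psi_n$ and $0<\theta_n<1$. Then

$$\omega_n:=(\xi_{n+1},\xi_n-\xi_{n+1})_A=\ell_{n+1}^2(\theta_n^{-1}-1)>0.$$

Choose $\ell_0$ so large, and the $\theta_n$ so close to $1$, that $\inf\ell_n^2>2\varepsilon$ and $\omega_n\le\zeta_n^2$.

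These numbers do not depend on the subspaces containing the $b_j$, and each $b_j$ occurs in only finitely many $\xi_n$. We can therefore take the intervals of the $b_j$ so close to $0$ that $h_n:=\|H\xi_n\|>0$ satisfies, for all $n\ge0$,

$$h_n\le\zeta_n,\qquad 4\ell_0\max\{h_n,h_{n+1}\}\le\mu\omega_n.$$

*The directions.* Let $i(n)=n\bmod2$, and put

$$P_n=\frac{(\xi_{n+1}-\xi_n,H\xi_n)_A}{\lambda_{i(n)}},\qquad Q_n=\frac{(\xi_{n+1}-\xi_n,H\xi_{n+1})_A}{\lambda_{i(n)}}.$$

Both have absolute value at most $\omega_n/2$. Define $\eta_n=\sqrt{\omega_n+P_n}$ and

$$s_n=\xi_{n+1}-\xi_n+\eta_nt_{i(n)},\qquad a_n=-\frac{P_n}{\eta_n}t_{i(n)}-\frac{Q_{n-1}}{\eta_{n-1}}t_{i(n-1)}+h_nt_2,\qquad z_n=\xi_n+a_n.$$

For $n=0$ the term with $Q_{-1}$ is omitted, and $s_{-1}=0$. Orthogonality of the subspaces gives

$$(Hz_n,s_n)_A=(Hz_n,s_{n-1})_A=0,\qquad (z_n+s_n,s_n)_A=-\omega_n-P_n+\eta_n^2=0. \tag{14}$$

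*The perturbations.* Start at $x_0=z_0$, and for each $n$ apply Lemma 10 with $k=2n$, $z=z_n$, $s=s_n$ and a number $\nu_n>0$. Its hypotheses hold by (14), since $p_{2n-1}$ is a multiple of $s_{n-1}$ and $s_n$ is in the range of $H$. As $\nu_n\to0$, (14) gives $x_{2n+2}\to z_n+s_n$, and hence

$$u_{2n+2}\to a_{n+1}-a_n-\eta_nt_{i(n)}.$$

This limit, $a_n$ and $g=Hz_n$ all have norm $O(\zeta_{n-1})$, with constants depending only on $\mu$. Furthermore $\|Ha_n\|^2\ge\mu h_n^2$, so

$$\|g\|^2=h_n^2+\|Ha_n\|^2\le\frac2\mu\|Ha_n\|^2\le\frac{2}{\mu^2}|g|^2.$$

Thus the limit of $\|u_{2n+1}\|$ is also $O(\zeta_{n-1})$.

Take $\nu_n$ so small that $\|u_{2n+1}\|$, $\|u_{2n+2}\|$ and $\|x_{2n+3/2}-z_n\|$ are at most $C_\mu\zeta_{n-1}$, where $C_\mu$ depends only on $\mu$. Since $f(z_n)\ge\ell_n^2/2>\varepsilon$, we can also ensure $f(x_{2n+3/2})>\varepsilon$. If $(\zeta_n)$ was chosen with $C_\mu\zeta_{n-1}\le\min\{\gamma_{2n+1},\gamma_{2n+2}\}$, then (2) holds and S-CG never stops.

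Finally, $\|\xi_n\|\ge\ell_n^2/h_n\to\infty$ and $x_k-\xi_{\lfloor k/2\rfloor}\to0$. So $\|x_k\|\to\infty$. ∎

*Proof of* **Theorem 3**. Regard $\mathbb R^6$ as $\mathbb C\oplus\mathbb C\oplus\mathbb R\oplus\mathbb R$. Let $H=\mathrm{diag}(1/\kappa,1,1,1/2)$ and $A=H^{1/2}$.

*A slow orbit.* Choose $\omega$ with $\cos\omega=(2-\rho^2)^{-1/2}$. Then $r=\rho\cos\omega$, $\cos2\omega=r^2$ and $2r\cos\omega=\rho(1+r^2)$. For all integers $k$ define $\xi_k$ by

$$A\xi_k=r^ke^{\mathrm ik\omega}\Big(\sqrt{(1+\rho)/2},\ (-1)^k\sqrt{(1-\rho)/2},\ 0,\ 0\Big),$$

and put $s_k=\xi_{k+1}-\xi_k$. We have $(\xi_k,\xi_j)_A=r^{2k}$ for $j=k,k-1,k-2$, whence

$$(s_k,s_{k-1})_A=(\xi_{k+1},s_k)_A=0.$$

In the two complex coordinates, $\xi_{k+1}+r^2\xi_{k-1}=\pm\rho(1+r^2)\xi_k$ respectively. As $1-\rho=(1+\rho)/\kappa$, this means

$$s_k=-(1+r^2)(1+\rho)H\xi_k+r^2s_{k-1}. \tag{15}$$

Consequently an S-CG step from $\xi_k$, with previous direction parallel to $s_{k-1}$, has direction parallel to $s_k$ and ends at $\xi_{k+1}$.

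*Entering the orbit.* By (15), $(H\xi_0,s_0)_A<0<(H\xi_1,s_0)_A$. So some $w$ on the segment from $\xi_0$ to $\xi_1$ has $(Hw,s_0)_A=0$, and $|w|\le1$. Let $t_1,t_2$ be the last two coordinate vectors, scaled so that $|t_i|=1$. Put

$$s=w+t_1+t_2,\qquad z=|s|^2(t_1-2t_2),\qquad z'=z+w-(Hw,w)_A\,t_1.$$

Then

$$(Hz,s)_A=(Hz',s)_A=(Hz',s_0)_A=0,\qquad (z,s)_A=-|s|^2.$$

Start at $x_0=z$. Apply Lemma 10 with $k=0$ to the pair $z,s$, and with $k=2$ to the pair $z',s_0$. As $\nu\to0$ we get $x_2\to z+s$ and $x_4\to z'-w+\xi_1$. Set $u_4=\xi_1-x_4$.

The vector $x_0$ and the limits of $u_2$ and $u_4$ are combinations of $t_1$ and $t_2$ with coefficients bounded independently of $\kappa$. Both $g=Hz$ and $g=Hz'$ satisfy $\|g\|\le9$ and $|g|\ge2$, which bounds the limits of $\|u_1\|$ and $\|u_3\|$. For small $\nu$, all five vectors therefore have norm at most an absolute constant.

Since $|z|,|z'|\ge4$, a small $\nu$ also gives $e_k\ge1$ for $k\le3$. For $k\ge4$ we have $x_{k+1/2}=\xi_{k-3}$, so $e_k=r^{k-3}\ge r^k$. Unperturbed CG finishes in two steps, because $x_0$ is a sum of two eigenvectors of $H$. ∎
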